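\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{lem*}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{algorithm}{Algorithm}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\ev}[1]{\left\langle #1\right\rangle}

\title{The Sample Complexity of Quantum Event Finding}
\author{Claude}
\date{Autonomous unpublished manuscript}

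\begin{document}
\maketitle

\begin{abstract}
Suppose that one of $m$ known two-outcome measurements accepts an unknown state $\rho$ with certainty. How many copies of $\rho$ are needed to name \emph{any} measurement whose accepting probability is not zero? Classically one sample is enough, and one copy is enough for the corresponding quantum decision problem, Quantum OR. We prove that the answer is $\Theta(\log m/\log\log m)$.

The lower bound holds for pure states and rank-one projectors, against arbitrary collective measurements. The matching protocol works in every dimension and obeys the classical union bound exactly. It returns each measurement $M_i$ with probability at most $\Tr[M_i\rho]$, and it returns some measurement with probability at least $\max_i\Tr[M_i\rho]-\epsilon$, for any fixed $\epsilon>0$. This determines the sample complexity of the \emph{Subset Quantum Union Bound} of Bene Watts and Bostanci. We also prove their conjecture on the failure of randomly ordered measurements.

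Finally, we determine the sample complexity of \emph{Threshold Search} for every pair of thresholds whose ratio is at least two. It has the same order as its classical counterpart while the ratio is polylogarithmic in $m$. Beyond that point the classical problem continues to get easier, and the quantum problem does not.
\end{abstract}

\section{Introduction}

The union bound says that a collection of unlikely events is unlikely to contain one that occurs. Although measurements disturb quantum states, a version of this statement survives in quantum mechanics~\cite{Gao}.

\begin{lem*}[Quantum Union Bound, informal]
If two-outcome projective measurements $M_1,\dots,M_m$ are performed one after another on $\rho$, then the probability that any of them accepts is at most $4\sum_i\Tr[M_i\rho]$.
\end{lem*}

A likely event can also be detected, however much the other measurements interfere with it. This was proposed by Aaronson~\cite{Aar} and proved by Harrow, Lin and Montanaro~\cite{HLM}. Bene Watts and Bostanci~\cite{BB} showed that randomly ordered measurements, or their \emph{blended measurements}, suffice.

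\begin{lem*}[Quantum OR, informal]
There is a test on one copy of $\rho$ whose accepting probability lies between $\frac14\max_i\Tr[M_i\rho]^2$ and $\sum_i\Tr[M_i\rho]$.
\end{lem*}

Write $p_i=\Tr[M_i\rho]$. A classical observer gets more from one sample than these lemmas provide, because the observer can report \emph{which} event occurred. Returning any event that occurs in the sample gives
\begin{equation}\label{eq:classical}
\p[\text{some event is returned}]\ge\max_i p_i,
\qquad
\p[\text{an event in $\cA$ is returned}]\le\sum_{i\in\cA}p_i
\end{equation}
for every $\cA\subseteq[m]$. The second inequality assumes nothing about the events outside $\cA$, and the observer need not know $\cA$.

Appendix B of Ref.~\cite{BB} asks whether~\eqref{eq:classical} can be reproduced, even approximately, for measurements that do not commute. A protocol with sample access to $\rho$ respects their \emph{Subset Quantum Union Bound} if the following hold.
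\begin{enumerate}
\item It returns an event with probability at least a constant $\pi$ whenever some $p_j$ exceeds a fixed threshold in $(1/2,1)$.
\item It returns an event in $\cA$ with probability at most $C(\gamma)$ whenever $\sum_{i\in\cA}p_i<\gamma$. Here $C$ is continuous and independent of $m$.
\end{enumerate}
Ref.~\cite{BB} requires $C(0)<1$. We require $C(0)<\pi$, since otherwise a protocol that ignores the state would qualify.

The evidence in Ref.~\cite{BB} concerns particular protocols. An example due to Schaeffer shows that repeated blended measurements can return an event of probability zero almost every time. The same behavior is conjectured for random measurements, on the basis of numerical experiments. On the positive side, that paper finds a likely event from one copy when the total probability of the remaining events is bounded. With no such promise, one can use Threshold Search. At constant thresholds this was solved with $O(\log^2m)$ copies by B\u{a}descu and O'Donnell~\cite{BO}, and with the optimal $O(\log m)$ copies by Chen, O'Donnell, Pelecanos and Wright~\cite{COPW}. To our knowledge, every answer between one copy and $O(\log m)$ copies remained possible.

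This is an instance of a broader question: does non-commutativity cost any samples when the measurements are known in advance and all copies may be measured together? For Shadow Tomography, $O(\log^2m)$ copies are now known to suffice at constant accuracy~\cite{JHL,GPSTW}, but no lower bound beyond the classical one is known~\cite{GPSTW}. We show that for event finding the cost is unbounded, and we determine it up to a constant factor.

\subsection{Results}

Our first result concerns the weakest form of event finding. One event is certain, and every event of nonzero probability is an acceptable answer.

\begin{thm}[Event Finding Lower Bound]\label{thm:lower}
There is a constant $c>0$ such that for all $m,n\ge1$ there are pure states $\psi_1,\dots,\psi_m$ with the following property. For every measurement on $n$ copies with outcome $I\in[m]$, there is a $j$ such that, on input $\psi_j^{\otimes n}$,
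\[
\p\big[\langle\psi_I|\psi_j\rangle\neq0\big]\le 40\,n\,m^{-c/n}.
\]
\end{thm}

Take $M_i=\proj{\psi_i}$. With fewer than a small constant times $\log m/\log\log m$ copies, a protocol that must answer will then, on some input, almost always name an impossible event. Our second result shows that a larger constant times this many copies restores the classical guarantee.

\begin{thm}[Subset Quantum Union Bound]\label{thm:upper}
Let $0<\epsilon<1$, and let $M_1,\dots,M_m$ be two-outcome measurements in any dimension, with $m\ge16$. There is a protocol using $O_\epsilon(\log m/\log\log m)$ copies which, for every state $\rho$, satisfies
\[
\p[\text{some event is returned}]\ge\max_ip_i-\epsilon,
\qquad
\p[\text{$M_i$ is returned}]\le p_i\quad\text{for all } i.
\]
\end{thm}

The second inequality has no constant factor and no additive error, so it can be summed over any subset. Together the two theorems answer the question of Ref.~\cite{BB}.

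\begin{cor}\label{cor:main}
In the worst case over lists of $m$ measurements, $\Theta(\log m/\log\log m)$ copies are necessary and sufficient to respect the Subset Quantum Union Bound. The upper bound holds with $C(\gamma)=\gamma$, and the lower bound holds for all fixed $\pi$ and $C$ with $C(0)<\pi$.
\end{cor}

The case $n=1$ of Theorem~\ref{thm:lower} also proves the conjecture of Ref.~\cite{BB} about random measurements (Corollary~\ref{cor:conj}). Below the critical number of copies, the exponent in Theorem~\ref{thm:lower} is correct up to the value of $c$.

\begin{thm}[Event Finding with Few Copies]\label{thm:few}
For every $n\ge1$ there is an $n$-copy protocol that returns each $M_i$ with probability at most $p_i$ and, if some $p_j=1$, returns an event with probability at least $\frac16(m+1)^{-1/n}$.
\end{thm}

Finally, in \emph{$(\tau,\alpha)$-Threshold Search} we are promised that some $p_j\ge\tau$, and we must return an $i$ with $p_i>\alpha$, with probability at least $2/3$.

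\begin{thm}[Threshold Search at Every Gap]\label{thm:threshold}
Let $m\ge16$, $0<\tau\le1$ and $0\le\alpha\le\tau/2$. The worst-case sample complexity of $(\tau,\alpha)$-Threshold Search is
\[
\Theta\left(\frac1\tau\cdot\frac{\ln m}{\ln\min\{\tau/\alpha,\ \ln m\}}\right),
\]
where the constants are absolute and $\tau/0=\infty$.
\end{thm}

The table compares these bounds, at $\tau=1$, with the classical ones (see Remark~\ref{rmk:classical}).
\begin{center}
\begin{tabular}{lll}
\toprule
Task & Classical samples & Quantum copies\\
\midrule
OR (decision) & $O(1)$ & $O(1)$ \cite{HLM}\\
Find $p_i>0$ & $1$ & $\Theta(\log m/\log\log m)$\\
Find $p_i>\alpha$ & $\Theta(1+\log m/\log(1/\alpha))$ & $\Theta(\log m/\log\min\{1/\alpha,\log m\})$\\
\bottomrule
\end{tabular}
\end{center}
All of our protocols know the list of measurements in advance. We count copies only, and make no claim about running time.

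\subsection{Techniques}

The lower bound starts from the five vectors of Lov\'asz's umbrella~\cite{Lov}. Given one copy of one of them, every measurement sometimes names an orthogonal one. Tensor powers turn this small error into near-certain failure, by the usual product argument for semidefinite programs (see, e.g., Ref.~\cite{MS}). To defeat $n$ copies we superpose many more than $n^2$ such instances, so that no instance is likely to be seen twice. Choosing the instances independently would make the list too long. We choose them by evaluating a polynomial of degree $2n$ instead, as in Zhandry's simulation of random oracles~\cite{Zha}. The list then has length $2^{O(n\log n)}$.

The upper bounds use the measurement of Beigi and Tomamichel~\cite{BT}, also known as the integral pretty good measurement. Its outcome probabilities are the derivatives of a potential $\Tr[\sigma\ln\sum_iw_iA_i]$ with respect to the variables $\ln w_i$. Refs.~\cite{JHL,GPSTW} apply this measurement to ensembles of states for Shadow Tomography, and the device of applying it to a random number of copies appears in Ref.~\cite{JHL}. We apply it to operators built from the events, with weights that depend on the unknown state.

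Our potential starts at $\ln(m+1)$ and stays nonnegative, so a typical one of $K$ copies lowers it by at most $\ln(m+1)/K$. Roughly speaking, adding a copy lowers it at least as much as multiplying each $w_i$ by $p_i$ does. Hence the potential changes little when we gradually scale down the weights of the unlikely events by a factor $e^{-L}$. At a random point of this process, an unlikely event is the outcome with probability about $\ln m/(KL)$.

We do not know which events are unlikely. However, we prove that $e^{O(L)}$ further copies can supply all the weights from within the measurement, regardless of $m$ (Lemma~\ref{lem:stable}). The total cost is $O(\log m/L)+e^{O(L)}$, and we take $L$ proportional to $\log\log m$. To obtain the exact union bound, we let each event count as unlikely when its probability is below its own uniformly random threshold.

\section{Notation and Preliminaries}

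Hilbert spaces are finite dimensional, and scalars stand for multiples of the identity. An \emph{event}, or two-outcome measurement, is an operator $0\le M\le1$. For $S>0$ define
\[
\cD_S(X)=\int_0^\infty(t+S)^{-1}X(t+S)^{-1}\,dt .
\]
This map is linear and positive, and $\cD_S(S)=1$. The following is therefore a measurement.

\begin{defn}[Logarithmic Measurement \cite{BT}]
Let $A_0,\dots,A_m\ge0$ with $S=\sum_iA_i>0$. The measurement $\cL(\{A_i\})$ has outcome $i$ on a state $\sigma$ with probability $\Tr[\sigma\,\cD_S(A_i)]$.
\end{defn}

We use four standard facts about the matrix logarithm~\cite{Bha,Choi}.
\begin{itemize}
\item[(L1)] If $0<S\le T$, then $\ln S\le\ln T$ and $T^{-1}\le S^{-1}$.
\item[(L2)] For a differentiable family $S(s)>0$ we have $\frac{d}{ds}\ln S(s)=\cD_{S(s)}(S'(s))$. By operator concavity, $\ln(S+X)\le\ln S+\cD_S(X)$ for $X\ge0$.
\item[(L3)] If $\mathcal E$ is unital and completely positive and $S>0$, then $\mathcal E(\ln S)\le\ln\mathcal E(S)$.
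\item[(L4)] If $X\ge A\ge0$ and $0<a<1$, then
\[
\ln(1+X)-\ln(a+X)\le\ln(1+A)-\ln(a+A)\le\ln(1/a).
\]
\end{itemize}
Fact (L4) follows from (L1), since its left side equals $\int_a^1(t+X)^{-1}dt$.

\section{Lower Bounds for Event Finding}

\subsection{A Single Copy}

Let $\cos^2\theta=1/\sqrt5$, and for $x\in\mathbb Z_5$ define the unit vector
\[
\phi_x=\big(\cos\theta,\ \sin\theta\cos(4\pi x/5),\ \sin\theta\sin(4\pi x/5)\big)\in\mathbb C^3 .
\]
Since $\cos(4\pi/5)=-(1+\sqrt5)/4$, the vector $\phi_x$ is orthogonal to $\phi_{x-1}$ and $\phi_{x+1}$. These two vectors are linearly independent. For $x,y\in\mathbb Z_5^t$ put $\Phi_x=\phi_{x_1}\otimes\cdots\otimes\phi_{x_t}$, and write $x\sim y$ if $x_r-y_r\neq\pm1$ for every $r$. Thus $\langle\Phi_y|\Phi_x\rangle\ne0$ implies $x\sim y$.

\begin{lem}\label{lem:one}
There is a constant $c_0\in(0,1]$ such that, for every $t$ and all operators $E_y\ge0$ with $\sum_yE_y\le1$,
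\[
5^{-t}\sum_{x\in\mathbb Z_5^t}\ \sum_{y\sim x}\bra{\Phi_x}E_y\ket{\Phi_x}\le5^{-c_0t}.
\]
\end{lem}

\begin{proof}
Let $\bar\sigma=\frac15\sum_x\proj{\phi_x}$. For $y\in\mathbb Z_5$ let
\[
H_y=\tfrac15\big(\proj{\phi_{y-1}}+\proj{\phi_{y+1}}\big),\qquad
R_y=\bar\sigma-H_y=\tfrac15\sum_{x\sim y}\proj{\phi_x}.
\]
The matrix $Z=\operatorname{diag}(-\frac35,\frac25,\frac25)$ has trace $\frac15$, while $\bra{\phi_y}Z\ket{\phi_y}=\frac25-\frac1{\sqrt5}<0$ for every $y$.

We claim that $H_y-\mu Z\ge0$ for all sufficiently small $\mu>0$. The kernel of $H_y$ is spanned by $\phi_y$. In the decomposition $\mathbb C\phi_y\oplus\phi_y^\perp$, the first diagonal block of $H_y-\mu Z$ is therefore a fixed positive multiple of $\mu$. The second is bounded below by a positive constant, and the off-diagonal block is $O(\mu)$. The Schur complement is positive for small $\mu$, which proves the claim.

Fix such a $\mu\le1$ and put $Y=\bar\sigma-\mu Z$. Then $0\le R_y\le Y$ for all $y$, and $\Tr Y=1-\mu/5=5^{-c_0}$ for some $c_0\in(0,1]$. Tensor products preserve inequalities between positive operators, so the quantity in the lemma is
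\[
\sum_{y\in\mathbb Z_5^t}\Tr\big[E_y\,(R_{y_1}\otimes\cdots\otimes R_{y_t})\big]\le\sum_y\Tr[E_yY^{\otimes t}]\le(\Tr Y)^t.\qedhere
\]
\end{proof}

\subsection{Many Copies}

\begin{proof}[Proof (Theorem~\ref{thm:lower})]
Let $Q=5^t$ be the largest power of $5$ with $Q^{2n+1}\le m$, and let $c=c_0/6$. Since $5Q>m^{1/(3n)}$,
\[
17\,n\,Q^{-c_0/2}\le40\,n\,m^{-c/n}.
\]
We bound the success probability by the left side, which we may assume is less than $1$. Then $D=\lceil nQ^{c_0/2}\rceil$ is at most $Q$.

Identify $\mathbb Z_5^t$ with the field $\mathbb F_Q$, and fix a set $\cP\subseteq\mathbb F_Q$ of $D$ points. For each polynomial $f$ over $\mathbb F_Q$ of degree at most $2n$, define
\[
\ket{\psi_f}=\frac1{\sqrt D}\sum_{e\in\cP}\ket e\ket{\Phi_{f(e)}} .
\]
This gives $Q^{2n+1}$ states, and we repeat one of them to obtain a list of length $m$. If $\langle\psi_g|\psi_f\rangle\neq0$, then $g(e)\sim f(e)$ for some $e\in\cP$.

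Let $\{\Lambda_g\}$ be any POVM on $n$ copies, and choose $f$ uniformly at random. Expand $\psi_f^{\otimes n}$ as a sum over $(e_1,\dots,e_n)\in\cP^n$, and let $\xi_f$ be the sum of those terms in which the points are distinct. The terms are orthogonal, so $\|\psi_f^{\otimes n}-\xi_f\|^2\le n^2/(2D)$. For $P\ge0$ we have $\bra{u+v}P\ket{u+v}\le2\bra uP\ket u+2\bra vP\ket v$. Applying this with $P$ the sum of the $\Lambda_g$ over successful outcomes $g$, the average success probability is at most
\begin{equation}\label{eq:split}
\frac{n^2}{D}+2\sum_{e\in\cP}s_e,\qquad\text{where}\quad
s_e=\E_f\sum_{g}\mathbf 1[g(e)\sim f(e)]\,\bra{\xi_f}\Lambda_g\ket{\xi_f}.
\end{equation}

Fix $e$. After expanding both occurrences of $\xi_f$, each term of $s_e$ depends on the values of $f$ at no more than $2n+1$ points. These values are independent and uniform. Hence $s_e$ is unchanged if we take $f$ to be a uniformly random \emph{function} $\cP\to\mathbb F_Q$, with $g$ still ranging over polynomials.

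Condition on the values of this function outside $e$. Then $x=f(e)$ is uniform. The point $e$ occurs at most once in each term of $\xi_f$, so
\[
\xi_f=u+V\Phi_x
\]
for a vector $u$ and a linear map $V$ that do not depend on $x$. Orthogonality of the terms gives $\|u\|\le1$ and $\|V\|\le1$. Put
\[
\Gamma_y=\sum_{g:\,g(e)=y}\Lambda_g,\qquad E_y=\tfrac12\big(\bra u\Gamma_y\ket u+V^\dagger\Gamma_yV\big).
\]
Then $\sum_yE_y\le1$ and $\bra{\xi_f}\Gamma_y\ket{\xi_f}\le4\bra{\Phi_x}E_y\ket{\Phi_x}$. Lemma~\ref{lem:one} gives $s_e\le4Q^{-c_0}$.

The bound~\eqref{eq:split} is therefore at most $n^2/D+8DQ^{-c_0}\le17nQ^{-c_0/2}$. Some $f$ has success probability no larger than the average.
\end{proof}

These states have dimension $3^tD\le Q^2\le m^{1/n}$. When $n=\Theta(\log m/\log\log m)$, this is only polylogarithmic in $m$.

\subsection{Random Measurements}

We can now prove the conjecture in Appendix B of Ref.~\cite{BB}. As in that paper, a list may contain several copies of a measurement.

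\begin{cor}\label{cor:conj}
For every $\delta>0$ there are a state $\rho$ and a list of projective measurements with the following property. Draw measurements uniformly with replacement, as many as the list has entries, and apply them in turn to one copy of $\rho$. With probability at least $1-\delta$ some measurement accepts, and the first to do so has $\Tr[M\rho]=0$.
\end{cor}

\begin{proof}
Take the states of Theorem~\ref{thm:lower} with $n=1$ and $40m^{-c}\le\delta/2$, and list each $\proj{\psi_i}$ exactly $r$ times. On the span of the states, $\frac1m\sum_i\proj{\psi_i}\ge\kappa$ for some $\kappa>0$. A system that starts in $\psi_j$ stays in this span, so all $rm$ measurements reject with probability at most $(1-\kappa)^{rm}$. Choose $r$ to make this at most $\delta/2$. Returning the first accepting measurement is a one-copy protocol. Hence for some $j$ it returns an event of nonzero probability with probability at most $\delta/2$.
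\end{proof}

\section{Reweighted Logarithmic Measurements}

\subsection{Technical Lemmas}

Fix a state $\sigma$. For an operator $X$ on $k$ copies write $\ev X=\Tr[X\sigma^{\otimes k}]$; operators on zero copies are scalars. Let $\mathcal E_\sigma(X)=\Tr_{\mathrm{last}}[X(1\otimes\sigma)]$ be the unital completely positive map that averages out the last copy.

\begin{lem}[Adding a Copy]\label{lem:telescope}
For $i\in[m]$ and $k\ge0$, let $A_i^{(k)}\ge0$ act on $k$ copies. Suppose that $A_i^{(0)}=1$ and $\mathcal E_\sigma(A_i^{(k+1)})\le c_iA_i^{(k)}$ for numbers $c_i\ge0$. For $k$ uniform in $\{0,\dots,K-1\}$,
\[
\E_k\Big\langle\ln\Big(1+\sum_iA_i^{(k)}\Big)-\ln\Big(1+\sum_ic_iA_i^{(k)}\Big)\Big\rangle\le\frac{\ln(m+1)}K .
\]
\end{lem}

\begin{proof}
Let $F_k=\langle\ln(1+\sum_iA_i^{(k)})\rangle$. By (L3) and (L1), $F_{k+1}\le\langle\ln(1+\sum_ic_iA_i^{(k)})\rangle$. The left side of the claim is thus at most $\E_k[F_k-F_{k+1}]=(F_0-F_K)/K$. Finally, $F_0=\ln(m+1)$ and $F_K\ge0$.
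\end{proof}

Independent random weights lower the potential by at most a constant, in any dimension.

\begin{lem}[Random Weights]\label{lem:random}
Let $X=\sum_iw_iA_i$, where the operators $0\le A_i\le1$ are fixed and the $w_i\in[0,1]$ are independent. Then $\ln(1+\E X)\le\E\ln(1+X)+\frac14$.
\end{lem}

\begin{proof}
Put $T=\E X$ and $\Delta=X-T$, so that $\E\Delta^2=\sum_i\Var(w_i)A_i^2\le T$. With $R=(t+T)^{-1}$, two uses of the resolvent identity give
\[
(t+X)^{-1}=R-R\Delta R+R\Delta(t+X)^{-1}\Delta R .
\]
Since $(t+X)^{-1}\le1/t$ and $RTR\le1/(4t)$, we obtain $\E(t+X)^{-1}\le R+1/(4t^2)$. Substituting this in $\ln(1+X)=\int_1^\infty\big(t^{-1}-(t+X)^{-1}\big)dt$ proves the lemma.
\end{proof}

The next lemma replaces scalar weights by operators on a second system. These operators need not commute with each other. The error depends on their largest fluctuation and not on their number.

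\begin{lem}[Operator Weights]\label{lem:stable}
Let $A_0,\dots,A_m\ge0$ with $S=\sum_iA_i>0$, and let $0<a<1$. On a second system in state $\omega$, let $a\le W_i\le1$ be operators. Suppose that numbers $w_i\in[a,1]$ satisfy $\Tr[(W_i-w_i)^2\omega]\le\nu^2$ for all $i$. Then for every state $\sigma$, the outcome distributions of $\cL(\{A_i\otimes W_i\})$ on $\sigma\otimes\omega$ and of $\cL(\{w_iA_i\})$ on $\sigma$ are within total variation distance $2\nu a^{-3/2}$.
\end{lem}

\begin{proof}
Let $\Psi$ and $\Omega$ purify $\sigma$ and $\omega$, and extend all operators by the identity where needed. Introduce an index register and define
\[
B=\sum_i\ket i\otimes A_i^{1/2},\qquad W=\sum_i\proj i\otimes W_i,\qquad w=\sum_iw_i\proj i .
\]
For $U\in\{W,w,1\}$ and $t>0$, let
\[
v_U(t)=B\,(t+B^\dagger UB)^{-1}\ket\Psi\ket\Omega .
\]
Give vector-valued functions the norm $\|v\|^2=\int_0^\infty\|v(t)\|^2dt$. By the definition of $\cL$, the functions $W^{1/2}v_W$ and $w^{1/2}v_w$ are unit vectors, and measuring their index registers gives the two distributions in the lemma. It suffices to bound the distance between these vectors. Note that $\|v_w\|\le a^{-1/2}$.

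Let $\Pi_t=B(t+S)^{-1}B^\dagger$. Since $B^\dagger B=S$, we have $0\le\Pi_t\le1$. Also
\[
\big(1-\Pi_t(1-U)\big)B=B(t+S)^{-1}(t+B^\dagger UB),
\]
so $(1-\Pi_t(1-U))v_U(t)=v_1(t)$. Subtracting the cases $U=W$ and $U=w$ gives
\begin{equation}\label{eq:resolvent}
\big(1-\Pi_t(1-W)\big)\big(v_W(t)-v_w(t)\big)=\Pi_t(w-W)v_w(t).
\end{equation}
We have $\|\Pi_t(1-W)\|\le1-a$, so the operator on the left has an inverse of norm at most $1/a$.

The vector $v_w(t)$ has $\ket\Omega$ as a tensor factor, and $W-w$ is block diagonal in the index. Therefore $\|(W-w)v_w\|\le\nu\|v_w\|$. In the same way $\|(W^{1/2}-w^{1/2})v_w\|\le\frac{\nu}{2\sqrt a}\|v_w\|$, because the square root is $\frac1{2\sqrt a}$-Lipschitz on $[a,1]$. Using~\eqref{eq:resolvent},
\[
\|W^{1/2}v_W-w^{1/2}v_w\|\le\|v_W-v_w\|+\|(W^{1/2}-w^{1/2})v_w\|
\le\Big(\frac\nu a+\frac\nu{2\sqrt a}\Big)\frac1{\sqrt a}\le\frac{2\nu}{a^{3/2}}.\qedhere
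\]
\end{proof}

\subsection{Event Finding with Few Copies}

Theorem~\ref{thm:few} needs only Lemma~\ref{lem:telescope}, and its proof is a simple version of the argument in the next subsection.

\begin{proof}[Proof (Theorem~\ref{thm:few})]
Choose $k$ uniformly in $\{0,\dots,n-1\}$. Set $A_0=1$ and $A_i=M_i^{\otimes k}$, and measure $\cL(\{A_i\})$ on $k$ copies of $\rho$. If the outcome is $i\ge1$, measure $M_i$ on a fresh copy and return it if it accepts. This returns $M_i$ with probability at most $p_i$.

Let $S=1+\sum_{i\ge1}A_i$ and $T=\sum_{i\ge1}p_iA_i$, and take $\sigma=\rho$. An event is returned with probability $P=\E_k\ev{\cD_S(T)}$. If $p_j=1$, then $T\ge A_j$, and $A_j$ is the identity on the support of $\rho^{\otimes k}$. For $0<a<1$, fact (L4) then gives $\ev{\ln(a+T)}\ge\ev{\ln(1+T)}-\ln2$. By (L2), the inequality $S\ge1$, and Lemma~\ref{lem:telescope} with $c_i=p_i$,
\begin{align*}
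P/a&\ge\E_k\ev{\ln(S+T/a)-\ln S}\\
&\ge\ln(1/a)+\E_k\ev{\ln(a+T)-\ln S}\ \ge\ \ln(1/a)-\ln2-\frac{\ln(m+1)}n .
\end{align*}
For $a=(m+1)^{-1/n}/(2e)$ the right side equals $1$, so $P\ge a$.
\end{proof}

\subsection{A Selection Lemma}

Let $N_1,\dots,N_m$ be events with probabilities $q_i=\Tr[N_i\sigma]$. In our applications $\sigma$ is a block of copies of $\rho$. Fix $L\ge1$, $0<\eta\le1$ and an integer $K\ge1$, and put $a=e^{-L}$.

We need a replacement for $M_i^{\otimes k}$ that is bounded by $1$ and tolerates an occasional rejection. Define the \emph{debt} of a string of outcomes by
\[
z(\emptyset)=0,\qquad z(x0)=z(x)+1,\qquad z(x1)=\max\{z(x)-\eta,0\}.
\]
With $N_{i,1}=N_i$ and $N_{i,0}=1-N_i$, let
\begin{equation}\label{eq:score}
A_i^{(k)}=\sum_{x\in\{0,1\}^k}a^{z(x)}\,N_{i,x_1}\otimes\cdots\otimes N_{i,x_k}\quad(i\in[m]),\qquad A_0^{(k)}=1.
\end{equation}
Then $a^k\le A_i^{(k)}\le1$.

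\begin{lem}\label{lem:score}
For all $i\in[m]$ and $k\ge0$ we have $\mathcal E_\sigma(A_i^{(k+1)})\le(a+a^{-\eta}q_i)A_i^{(k)}$. If $q_j\ge1-\eta^2/11$, then $-\langle\ln A_j^{(k)}\rangle\le\eta L$ for all $k$.
\end{lem}

\begin{proof}
The first claim follows from $a^{z(x0)}=a\cdot a^{z(x)}$ and $a^{z(x1)}\le a^{-\eta}a^{z(x)}$.

For the second, the tensor products in~\eqref{eq:score} commute and sum to $1$. Jensen's inequality in their common eigenbasis gives $-\langle\ln A_j^{(k)}\rangle\le L\,\E z(x)$, where the bits of $x$ are independent with mean $q_j$. Let $Y_k=e^{z(x_1\cdots x_k)}-1$. An acceptance gives $Y_{k+1}\le e^{-\eta}Y_k\le(1-\eta/2)Y_k$, and a rejection gives $Y_{k+1}\le e(Y_k+1)$. Since $e(1-q_j)\le\eta^2/4$,
\[
\E Y_{k+1}\le(1-\eta/4)\,\E Y_k+\eta^2/4 .
\]
By induction $\E Y_k\le\eta$, and $z(x)\le Y_k$.
\end{proof}

The following procedure takes numbers $g_i$ that say how acceptable each event is. For now we treat these numbers as known.

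\begin{framed}
\begin{algorithm}\label{alg:select}\textbf{Reweighted Selection}\end{algorithm}
\noindent\textbf{Input:} Events $N_1,\dots,N_m$, numbers $g_1,\dots,g_m\in[0,1]$, and $K$ copies of $\sigma$.\\
\textbf{Output:} An index $I\in\{0,\dots,m\}$.
\begin{enumerate}
\item Choose $k\in\{0,\dots,K-1\}$ and $s\in[0,1]$ uniformly and independently.
\item Set $g_0=0$ and $w_i(s)=a^s+(1-a^s)g_i$ for $0\le i\le m$.
\item Measure $\cL(\{w_i(s)A_i^{(k)}\}_{i=0}^m)$ on $k$ copies of $\sigma$ and return the outcome.
\end{enumerate}
\end{framed}

\begin{lem}[Selection Lemma]\label{lem:select}
Let $g_1,\dots,g_m$ be independent random variables in $[0,1]$, drawn before Algorithm~\ref{alg:select} is run. Suppose that $q_j\ge1-\eta^2/11$ for some $j$, and that $\lambda\ge1$ satisfies $q_i\le\lambda\max\{a,\E g_i\}$ for all $i\in[m]$. Then
\[
\p[g_I=0]\le\p[g_j<1]+2\eta+\frac{\ln(6\lambda)}L+\frac{\ln(m+1)}{KL}.
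\]
\end{lem}

\begin{proof}
Fix $k$ and omit it from the notation. Let $S(s)=\sum_{i=0}^mw_i(s)A_i$ and $X=\sum_{i=1}^mw_i(1)A_i$. Thus $S(0)=1+\sum_{i\ge1}A_i$ and $S(1)=a+X$. For fixed $g$, fact (L2) gives
\[
-\frac d{ds}\ev{\ln S(s)}=\sum_{i=0}^m\frac{-w_i'(s)}{w_i(s)}\ \p[I=i\mid k,s,g].
\]
Every coefficient $-w_i'/w_i$ is nonnegative, and it equals $L$ when $g_i=0$. Integrating over $s$ and averaging over $g$,
\begin{equation}\label{eq:sweep}
L\,\p[g_I=0\mid k]\le\ev{\ln S(0)}-\E_g\ev{\ln(a+X)} .
\end{equation}

It remains to bound the last term from below. Let $c_i=a+a^{-\eta}q_i$. Since $\E w_i(1)\ge\max\{a,\E g_i\}$, we have $c_i\le2\lambda a^{-\eta}\,\E w_i(1)$. By (L1) and Lemma~\ref{lem:random},
\begin{equation}\label{eq:mean}
\Big\langle\ln\Big(1+\sum_{i\ge1}c_iA_i\Big)\Big\rangle\le\ln(2\lambda)+\eta L+\tfrac14+\E_g\ev{\ln(1+X)} .
\end{equation}
By (L4), $\ev{\ln(1+X)-\ln(a+X)}$ is always at most $L$. When $g_j=1$ we have $X\ge A_j$, and then (L4) and Lemma~\ref{lem:score} bound it by $\ln2-\ev{\ln A_j}\le\ln2+\eta L$. Therefore
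\begin{equation}\label{eq:floor}
\E_g\ev{\ln(1+X)}\le\E_g\ev{\ln(a+X)}+L\,\p[g_j<1]+\ln2+\eta L .
\end{equation}
Combining \eqref{eq:sweep}, \eqref{eq:mean} and \eqref{eq:floor}, and using $4e^{1/4}\le6$, we find
\[
L\,\p[g_I=0\mid k]\le\Big\langle\ln S(0)-\ln\Big(1+\sum_{i\ge1}c_iA_i\Big)\Big\rangle+L\,\p[g_j<1]+2\eta L+\ln(6\lambda).
\]
By Lemmas~\ref{lem:score} and~\ref{lem:telescope}, the average over $k$ of the first term is at most $\ln(m+1)/K$. Dividing by $L$ completes the proof.
\end{proof}

In our applications the $g_i$ depend on unknown accepting probabilities. Lemma~\ref{lem:stable} lets us run the algorithm anyway.

\begin{lem}[Unknown Weights]\label{lem:implement}
Suppose that $g_i=h_i(\Tr[G_i\omega])$ for known events $G_i$, known $(1/a)$-Lipschitz functions $h_i:[0,1]\to[0,1]$, and an unknown state $\omega$. Given $K$ copies of $\sigma$ and $b=\lceil a^{-7}\rceil$ copies of $\omega$, one can sample the output of Algorithm~\ref{alg:select} to within total variation distance $a$.
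\end{lem}

\begin{proof}
Let $\bar G_i$ be the average of the $b$ operators that apply $G_i$ to a single copy of $\omega$. In the state $\omega^{\otimes b}$, this observable has mean $\Tr[G_i\omega]$ and variance at most $1/(4b)$. Choose $k$ and $s$ as before, and set
\[
W_0=a^s,\qquad W_i=a^s+(1-a^s)h_i(\bar G_i)\quad(i\in[m]).
\]
These operators are known and lie between $a$ and $1$. The Lipschitz condition gives $\Tr[(W_i-w_i(s))^2\omega^{\otimes b}]\le1/(4a^2b)$. Measure $\cL(\{A_i^{(k)}\otimes W_i\})$ on $\sigma^{\otimes k}\otimes\omega^{\otimes b}$. By Lemma~\ref{lem:stable}, the error for each $k$ and $s$ is at most $a^{-5/2}b^{-1/2}\le a$.
\end{proof}

Both applications use the same $(1/a)$-Lipschitz ramp $h$, which equals $0$ on $(-\infty,2a]$, equals $1$ on $[3a,\infty)$, and is linear in between.

\section{The Subset Quantum Union Bound}

Given $\epsilon$, set
\[
\eta=\frac\epsilon5,\qquad
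\ell=\Big\lceil\frac1\epsilon\ln\frac{11}{\eta^2}\Big\rceil,\qquad
L=\max\Big\{\frac{\ln\ln m}8,\ \frac{\ln(24\ell)}\eta\Big\},\qquad
K=\Big\lceil\frac{\ln(m+1)}{\eta L}\Big\rceil .
\]
As before, $a=e^{-L}$ and $b=\lceil a^{-7}\rceil$.

\begin{framed}
\begin{algorithm}\label{alg:main}\textbf{Event Finding with an Exact Union Bound}\end{algorithm}
\noindent\textbf{Input:} A description of $M_1,\dots,M_m$, and $\ell K+2b$ copies of $\rho$.\\
\textbf{Output:} A measurement $M_i$ or \textsc{reject}.
\begin{enumerate}
\item Draw independent uniform thresholds $u_1,\dots,u_m\in[0,1]$.
\item Using Lemma~\ref{lem:implement} with $\omega=\rho$, simulate Algorithm~\ref{alg:select} with
\[
\sigma=\rho^{\otimes\ell},\qquad N_i=1-(1-M_i)^{\otimes\ell},\qquad g_i=h(p_i-u_i).
\]
Call the outcome $I$. If $I=0$, return \textsc{reject}.
\item Measure $M_I$ on each of $b$ fresh copies. Return $M_I$ if the fraction that accept exceeds $u_I$, and \textsc{reject} otherwise.
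\end{enumerate}
\end{framed}

\begin{proof}[Proof (Theorem~\ref{thm:upper})]
We have $K=O_\epsilon(\log m/\log\log m)$ and $b\le(\ln m)^{7/8}+O_\epsilon(1)$, so the number of copies is as claimed.

We first prove the union bound. Let $\hat p_i$ be distributed as $\mathrm{Binomial}(b,p_i)/b$, independently of the thresholds. Conditioned on the thresholds and on $I=i$, Step 3 succeeds with probability $\p[\hat p_i>u_i\mid u_i]$, since it uses fresh copies. Bounding the conditional probability of $I=i$ by $1$,
\[
\p[\text{$M_i$ is returned}]\le\int_0^1\p[\hat p_i>u]\,du=\E\hat p_i=p_i .
\]

We now bound the probability of rejecting. Let $j$ maximize $p_j$. We may assume $p_j\ge\epsilon$, so that $q_j\ge1-e^{-\epsilon\ell}\ge1-\eta^2/11$. The $g_i$ are independent, and
\[
\E g_i\ge\p[g_i=1]\ge p_i-3a .
\]
Hence $q_i\le\ell p_i\le4\ell\max\{a,\E g_i\}$, and Lemma~\ref{lem:select} applies with $\lambda=4\ell$. Adding the error of Lemma~\ref{lem:implement}, which holds for every choice of thresholds, we get
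\[
\p[g_I=0]\le(1-p_j+3a)+4\eta+a .
\]
If $g_I>0$, then $I\neq0$ and $p_I>u_I+2a$. In that case Chebyshev's inequality shows that Step 3 rejects with probability at most $1/(16a^2b)\le a$. The total probability of rejecting is at most $1-p_j+4\eta+5a$. Since $a\le24^{-1/\eta}\le\eta/5$, this is at most $1-p_j+\epsilon$.
\end{proof}

\begin{proof}[Proof (Corollary~\ref{cor:main})]
Theorem~\ref{thm:upper} with $\epsilon=1/4$ gives a protocol with $\pi=1/4$ and $C(\gamma)=\gamma$.

Conversely, run a protocol that uses at most $n$ copies on the instance of Theorem~\ref{thm:lower}, and let $\cA$ be the set of events of probability zero. By continuity of $C$, an event in $\cA$ is returned with probability at most $C(0)$. Hence $0<\pi-C(0)\le40nm^{-c/n}$. This says that $n\ln\frac{40n}{\pi-C(0)}\ge c\ln m$, and so $n=\Omega(\log m/\log\log m)$.
\end{proof}

\section{Quantum Threshold Search}

We now prove Theorem~\ref{thm:threshold}. Let $r=\min\{\tau/\alpha,\ln m\}$, so that $r\ge2$ and $\alpha\le\tau/r$.

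\subsection{The Upper Bound}

Set $\eta=1/15$, $L=\max\{\frac18\ln r,\ 15\ln18\}$ and $K=\lceil\ln(m+1)/(\eta L)\rceil$. Let $\ell=\lceil C_1/\tau\rceil$ for a large absolute constant $C_1$, and let $\sigma=\rho^{\otimes\ell}$. Let $N_i$ be the event that at least $3\tau\ell/4$ of the $\ell$ copies accept $M_i$. This is the binomial measurement used in Ref.~\cite{BB}.

The Chernoff bounds give, with $x=3r/4\ge3/2$,
\begin{align}
p_i\ge\tau&\ \Longrightarrow\ q_i\ge1-e^{-\tau\ell/32},\label{eq:ch1}\\
p_i\le\tau/r&\ \Longrightarrow\ q_i\le\exp\Big(-\frac{3\tau\ell}4\Big(\ln x-1+\frac1x\Big)\Big)\le r^{-c_1\tau\ell},\label{eq:ch2}
\end{align}
for an absolute constant $c_1>0$. Since $L=\Theta(\ln r)$, we can choose $C_1$ so that the promised event has $q_j\ge1-\eta^2/11$, while every event with $p_i\le\alpha$ has $q_i\le a$.

Simulate Algorithm~\ref{alg:select} with the deterministic values $g_i=h(q_i)$, using Lemma~\ref{lem:implement} with $\omega=\sigma$, and return $I$. We have $g_j=1$ and $q_i\le3\max\{a,g_i\}$ for every $i$. Lemma~\ref{lem:select} with $\lambda=3$, together with the simulation error, gives
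\[
\p[g_I=0]\le4\eta+a\le\tfrac13 .
\]
If $g_I>0$, then $I\ne0$ and $q_I>2a$, so $p_I>\alpha$. The number of copies is
\[
\ell(K+b)=O\Big(\frac1\tau\Big(\frac{\ln m}{\ln r}+r^{7/8}\Big)\Big)=O\Big(\frac{\ln m}{\tau\ln r}\Big),
\]
where the last step uses $r\le\ln m$.

\subsection{The Lower Bound}

Suppose that $n$ copies suffice for every list of $m$ events. We first reduce to the case of a certain event. Given an instance with some $p_j=1$, add a new basis state $\ket\bot$ that every measurement rejects, and replace $\rho$ by $\tau\rho\oplus(1-\tau)\proj\bot$. Preparing $n$ copies of this state consumes $\mathrm{Binomial}(n,\tau)$ copies of $\rho$. By Markov's inequality, $n_0=\lfloor15\tau n\rfloor$ copies are enough except with probability $1/15$.

We thus obtain an $n_0$-copy protocol that, whenever some event is certain, finds an event with $p_i>\alpha/\tau$ with probability at least $3/5$. Considering $m$ orthogonal states shows that $n_0\ge1$. It suffices to prove that $n_0=\Omega(\ln m/\ln r)$.

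If $r=\ln m$, this follows from Theorem~\ref{thm:lower}, which gives $3/5\le40n_0m^{-c/n_0}$.

If $r=\tau/\alpha$, a classical instance suffices. Let $Q=\lceil r\rceil$ and choose $j\in[m]$ uniformly. A sample consists of a fresh uniform string $y\in[Q]^m$ together with the symbol $y_j$. Event $i$ says that the given symbol equals $y_i$. Then $p_j=1$, and $p_i=1/Q\le\alpha/\tau$ for $i\neq j$, so the protocol must identify $j$. The strings are independent of $j$, so $n_0$ samples have mutual information at most $n_0\ln Q$ with $j$. Fano's inequality gives
\[
n_0\ln Q\ge\tfrac35\ln m-\ln2\ge\tfrac13\ln m .
\]
Since $\ln Q\le2\ln r$, this completes the proof of Theorem~\ref{thm:threshold}.\qed

\begin{rmk}\label{rmk:classical}
When the measurements commute, all the events $N_i$ can be measured on one block. Applying \eqref{eq:ch1} and \eqref{eq:ch2} with $\tau/\alpha$ in place of $r$, a union bound shows that $O\big(\tau^{-1}(1+\ln m/\ln(\tau/\alpha))\big)$ samples suffice. The classical instances above show that this is optimal. For example, at $\alpha=\tau/m$ the quantum problem needs $\Theta(\log m/\log\log m)$ times as many samples as the classical one, for every $\tau$.
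\end{rmk}

\section{Open Problems}

\begin{enumerate}
\item Algorithm~\ref{alg:main} uses the whole list at once. Do $O(\log m/\log\log m)$ copies suffice when the measurements arrive one at a time? Does the answer depend on whether their order is random or adversarial?

\item Theorems~\ref{thm:lower} and~\ref{thm:few} show that, well below the critical number of copies, the best success probability is $m^{-\Theta(1/n)}$. What is the constant in the exponent? What is the right dependence on $\epsilon$ in Theorem~\ref{thm:upper}? Our proof incurs an additive term of $(2/\epsilon)^{O(1/\epsilon)}$ copies.

\item Our lower bound is smaller than the classical $\Omega(\log m)$ bound for Shadow Tomography, so it does not narrow the gap to the $O(\log^2m)$ upper bound of Refs.~\cite{JHL,GPSTW}. An intermediate problem is to return a set containing every certain event and no impossible one. One classical sample does this. Do $O(\log m)$ copies?
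\end{enumerate}

\begin{thebibliography}{99}
\bibitem{Aar} S.~Aaronson. QMA/qpoly $\subseteq$ PSPACE/poly: de-Merlinizing quantum protocols. In \emph{CCC}, 2006.
\bibitem{BO} C.~B\u{a}descu and R.~O'Donnell. Improved quantum data analysis. In \emph{STOC}, 2021. arXiv:2011.10908.
\bibitem{BT} S.~Beigi and M.~Tomamichel. Lower bounds on error exponents via a new quantum decoder. \emph{IEEE Trans.\ Inf.\ Theory}, 2024.
\bibitem{BB} A.~Bene Watts and J.~Bostanci. Quantum event learning and gentle random measurements. arXiv:2210.09155, 2022.
\bibitem{Bha} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{COPW} S.~Chen, R.~O'Donnell, A.~Pelecanos, and J.~Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686, 2026.
\bibitem{Choi} M.-D.~Choi. A Schwarz inequality for positive linear maps on $C^*$-algebras. \emph{Illinois J.\ Math.}, 18, 1974.
\bibitem{Gao} J.~Gao. Quantum union bounds for sequential projective measurements. \emph{Phys.\ Rev.\ A}, 92:052331, 2015.
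\bibitem{GPSTW} S.~Grewal, A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright. Pretty good shadow tomography. arXiv:2610.06781, 2026.
\bibitem{HLM} A.~W.~Harrow, C.~Y.-Y.~Lin, and A.~Montanaro. Sequential measurements, disturbance and property testing. In \emph{SODA}, 2017.
\bibitem{JHL} F.~G.~Jeronimo, Q.~Huang, and L.~Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345, 2026.
\bibitem{Lov} L.~Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Trans.\ Inf.\ Theory}, 25(1):1--7, 1979.
\bibitem{MS} R.~Mittal and M.~Szegedy. Product rules in semidefinite programming. In \emph{FCT}, 2007.
\bibitem{Zha} M.~Zhandry. Secure identity-based encryption in the quantum random oracle model. In \emph{CRYPTO}, 2012.
\end{thebibliography}

\end{document}
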